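# Interpolation Replaces Entropy: Exact Phase Transitions for Infinite-Variance Regression over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Li and Xue bound the risk of nonparametric least squares through three exponents: the noise moment $m$, the sup-norm entropy exponent $\gamma$, and the exponent $s$ in the interpolation inequality $\|f-g\|_\infty\lesssim\|f-g\|_2^s$. We determine how far their heavy-tailed rate can be improved when $1<m\le2$, $0<s<1$, and the noise has a bounded unconditional $m$-th moment. For general classes, no estimator improves that rate in the phase where it dominates. For convex classes, least squares improves it polynomially throughout the same phase. The reason is that convexity turns interpolation into a local entropy bound under every probability measure, so the entropy assumption can even be dropped. We obtain the worst-case risk of least squares over convex classes for all these exponents, up to constants and including the critical logarithms. Outside a non-Donsker phase, it has the order of the worst-case minimax risk. In particular, under uniform design and with $q=m/(m-1)>d/\alpha$, least squares is minimax rate optimal over the $\alpha$-Hölder ball on $[0,1]^d$, at the rate $n^{-\alpha/(q\alpha+d)}\vee n^{-(2\alpha+d)/(2q(\alpha+d))}$.

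*MSC2020:* 62G08, 62C20, 60E15. *Keywords:* heavy tails, interpolation inequality, least squares, minimax lower bound.

## 1 Introduction

A few extreme responses can pull a least squares fit far from the truth. How far depends on the noise and on how cheaply the model can form a spike. Han and Wellner [HW19] gave sharp rates for independent noise under an entropy condition. Kuchibhotla and Patra [KP22], following Chen and Shen [CS98], measured the cost of a spike by an interpolation exponent $s$ and allowed heteroscedastic noise of finite variance. Ding, Li and Xue [DLX25] extended this analysis to infinite variance, non-Donsker classes, approximation error and general losses.

The phase diagram of [DLX25] rests on upper bounds. For $\gamma>0$, the lower bound they cite for its heavy-tailed phase concerns $s=0$, where interpolation plays no role. This leaves a first question.

> *(Q1) Is the heavy-tailed rate sharp when $s>0$, and could a robust estimator beat it?*

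These analyses also treat entropy and interpolation as separate inputs. Yet the standard examples with $s>0$, such as Hölder and Sobolev balls, are convex. In a convex class, interpolation constrains every average of candidate functions, which is a much stronger requirement.

> *(Q2) What does interpolation alone imply for a convex class, and what is the exact phase diagram?*

### 1.1 Our Main Contributions

Throughout, $1<m\le2$ and $0<s<1$, and the constants in the assumptions do not grow with $n$. Minimax statements refer to conditionally centered noise with $\mathbb E|\xi|^m\le1$.

1. **Entropy from interpolation.** A bounded convex class with interpolation exponent $s$ has uniform $L^2$ entropy exponent at most $2/s-2$. It is therefore universally Donsker when $s>1/2$. One example shows that both statements are sharp (Theorem 3.2). A local version gives a maximal inequality for arbitrary design points and multipliers (Theorem 3.3).

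2. **The exact diagram for convex classes.** We find the worst-case order of the least squares risk for every $(m,\gamma,s)$, including the case with no entropy assumption (Theorems 4.2–4.4). The heavy-tailed phase of [DLX25] splits in two. In both parts, least squares is polynomially faster than their bound and attains the worst-case minimax rate. Table 1 shows the effect on Lipschitz regression.

3. **Sharpness for general classes.** Without convexity, the rate of [DLX25] is the worst-case minimax rate throughout their heavy-tailed phase. For least squares it remains sharp, up to a logarithm, under independent noise (Theorem 5.1).

**Table 1.** Exponent $e$ in the rate $n^{-e}$ for least squares over bounded Lipschitz functions on $[0,1]$, with uniform design. Logarithms are ignored. The exponents in the last row are optimal.

| | Noise assumption | $m=2$ | $m=3/2$ | $m=4/3$ | Moments used for $e=1/3$ |
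|---|---|---|---|---|---|
| [HW19] | independent of $X$, in $L_{m,1}$ | $1/4$ | $1/6$ | $1/8$ | $3$ |
| [KP22] | bounded conditional variance | $3/10$ | – | – | $7/3$ |
| [DLX25] | bounded conditional $(m\wedge2)$-th moment | $3/10$ | $3/14$ | $1/6$ | $7/3$ |
| Corollary 4.5 | unconditional moment only | $1/3$ | $1/4$ | $3/16$ | $2$ |

### 1.2 Organization

Section 2 sets up the model and describes the rates. Section 3 develops the empirical process tools. Sections 4 and 5 treat convex and general classes, and Section 6 concludes. The supplement contains the proofs.

### 1.3 Notations and Terminologies

The law of the covariate is $P$, the $L^2(P)$ norm is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the pointwise supremum norm. The $\ell_p$ norm of a vector is $|a|_p$. The $\varepsilon_i$ are independent Rademacher signs. Constants in $\lesssim$ and $\asymp$ depend only on the exponents and constants in the assumptions.

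The covering number is $\mathcal N(\epsilon,S,d)$. The packing number $\mathcal M(\epsilon,S,d)$ is the largest size of a subset with mutual distances greater than $\epsilon$. Thus $\mathcal M(2\epsilon)\le\mathcal N(\epsilon)\le\mathcal M(\epsilon)$. We write $S_\sigma=\{g\in S:\|g\|_2\le\sigma\}$.

An empirical minimizer means any measurable minimizer, assumed to exist. Our regression classes are separable in sup norm, by assumption or by Theorem 3.2, so suprema over them are measurable.

## 2 Overview of Main Results

### 2.1 The Existing Bound

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E|\xi|^m\le1. \tag{1}$$
Put $q=m/(m-1)\in[2,\infty)$. We use the conditions of [DLX25, Assumption 5.2], with a fixed constant $A\ge1$.

**Assumption 2.1 (Function class).**

- $(\mathrm I_s)$ For all $f,g\in\mathcal F$, $\|f\|_\infty\le A$ and $\|f-g\|_\infty\le A\|f-g\|_2^s$.
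- $(\mathrm E_\gamma)$ For all $\epsilon>0$, $\log\mathcal N(\epsilon,\mathcal F,L^\infty)\le A\epsilon^{-\gamma}$.

Here $\gamma\in(0,\infty]$, and **$\gamma=\infty$ means that no entropy condition is imposed**.

Let $\hat f_n$ be the least squares estimator (LSE) over $\mathcal F$. Define
$$\mathsf{LS}_n(\mathcal F)=\sup\mathbb E\|\hat f_n-f_0\|_2,\qquad \mathsf{MM}_n(\mathcal F)=\inf_{\tilde f}\sup\mathbb E\|\tilde f-f_0\|_2 .$$
The suprema are over $f_0\in\mathcal F$ and noise satisfying (1). The estimator $\tilde f$ may use $P$, $\mathcal F$ and $m$.

Theorem 5.3 of [DLX25] assumes also that $\gamma<\infty$ and that $\mathbb E[|\xi|^m\mid X]$ is bounded. Up to logarithms, its statistical error is $n^{-1/(2\gamma)}$ when $\gamma\ge q$. In the *heavy-tailed phase* $\gamma<q$, it is
$$\rho_n=n^{-1/((2-s)q+s\gamma)}. \tag{2}$$

Other recent work addresses different settings. Kernel ridge regression with at least three conditional moments is treated in [MMMG25]. Minimax rates over star-shaped classes with bounded conditional variance are found in [LN26]. Baraud and Maillard [BM25] use averaged moments, as we do, but with fixed design, absolute loss and a test-based estimator. Baraud [Bar26] contrasts isotonic and unimodal least squares under heteroscedasticity.

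### 2.2 The Exact Rates

Define
$$\gamma_s=\frac2s-2,\qquad \beta=\gamma\wedge\gamma_s,\qquad t=\frac{2s}{2-s\beta}\in(s,1].$$
Note that $t=1$ whenever $\gamma\ge\gamma_s$. Table 2 defines the rate $r_n$ and an auxiliary exponent $\kappa\in[0,s]$. It uses
$$L_n=\begin{cases}1,&q<\beta,\\(\log en)^{1/q},&q=\beta>2,\\ \log en,&q=\beta=2.\end{cases}$$

**Table 2.** The three regimes for convex classes.

| Regime | Range | $r_n$ | $\kappa$ |
|---|---|---|---|
| I (one outlier) | $q\ge2/s$ | $n^{-1/((2-s)q)}$ | $s$ |
| II (many outliers) | $\beta<q<2/s$ | $n^{-1/((2-t)q+t\beta)}$ | $t(1-\beta/q)$ |
| III (non-Donsker) | $q\le\beta$ | $n^{-1/(2\beta)}\sqrt{L_n}$ | $0$ |

In Regimes I and II, $r_n^{2-\kappa}=n^{-1/q}$.

**Theorem 2.2 (Summary of Theorems 4.2–4.4 and 5.1).** Take suprema over all designs and classes satisfying Assumption 2.1, with $A$ a sufficiently large constant. Then, as $n\to\infty$,
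$$\sup_{\mathcal F\text{ convex}}\mathsf{LS}_n(\mathcal F)\asymp r_n,\qquad\text{and}\qquad \sup_{\mathcal F\text{ convex}}\mathsf{MM}_n(\mathcal F)\asymp r_n\ \text{ if }q>\beta.$$
If $\gamma<q$, then
$$\sup_{\mathcal F}\mathsf{LS}_n(\mathcal F)\asymp\sup_{\mathcal F}\mathsf{MM}_n(\mathcal F)\asymp\rho_n.$$

When $\gamma<q$, the ratio $r_n/\rho_n$ is a negative power of $n$. This is immediate in Regime I. In Regime II it follows from $t(q-\beta)>s(q-\gamma)$.

## 3 Empirical Process Tools for Convex Classes

### 3.1 Entropy from Interpolation

The basic estimate localizes in $L^2(P)$ but measures entropy under an unrelated law $Q$.

**Theorem 3.1 (Local entropy).** Let $K=-K$ be a convex set of $P$-square-integrable functions, and let $\delta,\eta>0$. Suppose that $\|g\|_\infty\le\eta$ for all $g\in K_\delta$. Then, for every probability measure $Q$ and every $\sigma>0$,
$$\log\mathcal M(4\eta,K_\sigma,L^2(Q))\le C\sigma^2/\delta^2,$$
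where $C$ is universal.

For a convex class satisfying $(\mathrm I_s)$, take $K=\mathcal F-\mathcal F$, $\eta=\epsilon/4$ and $\delta=(\eta/A)^{1/s}$. This gives
$$\sup_Q\log\mathcal M(\epsilon,K_\sigma,L^2(Q))\lesssim\sigma^2\epsilon^{-2/s}. \tag{3}$$

**Theorem 3.2 (Global entropy).** If $\mathcal F$ is convex and satisfies $(\mathrm I_s)$, then
$$\sup_Q\log\mathcal M(\epsilon,\mathcal F,L^2(Q))\lesssim\epsilon^{-\gamma_s},\qquad \log\mathcal M(\epsilon,\mathcal F,L^\infty)\lesssim\epsilon^{-\gamma_s/s}.$$
If $s>1/2$, then $\mathcal F$ is Donsker under every law. For each $s$, a single such class attains both orders as $\epsilon\to0$. It is not universally Donsker when $s\le1/2$.

Thus $(\mathrm E_\gamma)$ is automatic for convex classes, but in general only with $\gamma=\gamma_s/s$. The rates are governed by the smaller exponent $\gamma_s$.

For kernel Hilbert spaces, embedding conditions are known to imply eigenvalue decay [FS20]. The global bound is also close in spirit to inequalities between $s$-numbers [Pie87]. Our rates require the local bound (3), for arbitrary convex sets.

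### 3.2 Maximal Inequality with Arbitrary Points and Multipliers

For points $x_1,\dots,x_n$ and $a\in\mathbb R^n$, put
$$\mathfrak R(S;a)=\mathbb E\sup_{g\in S}\Big|\sum_{i=1}^n\varepsilon_ia_ig(x_i)\Big|.$$

**Theorem 3.3.** Let $\mathcal F$ be convex and satisfy Assumption 2.1, and let $K=\mathcal F-\mathcal F$. For all points, all $a$ and all $\sigma>0$,
$$\mathfrak R(K_\sigma;a)\le A\,|a|_{2/(2-s)}\,\sigma^s \tag{4}$$
and
$$\mathfrak R(K_\sigma;a)\lesssim|a|_m\,n^{1/q}r_n^{2-\kappa}\sigma^\kappa. \tag{5}$$

In Regimes I and II, the right side of (5) is simply $|a|_m\sigma^\kappa$. The points need not resemble a sample from $P$, so the large multipliers may occur anywhere. This is why no conditional moment bound is needed below.

### 3.3 Proof Sketch for Theorems 3.1 and 3.3

**Step 1. Duality.** Convexity lets us approximate each point evaluation by an $L^2(P)$ functional of controlled norm. This step is borrowed from the theory of estimating linear functionals; see [Don94].

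**Step 2. Counting.** Apply these functionals to a separated family. Sudakov's inequality then bounds the size of the family.

**Step 3. Chaining.** We chain under the measure with weights proportional to $|a_i|^m$. This gives an entropy integral with exponent $1/q$, as in [MP84] and [DLX25, Theorem 3.6]. The local bound (3) meets the global bound $\epsilon^{-\beta}$ at $\epsilon=\sigma^t$, which explains $t$. A separate use of Bessel's inequality gives (4).

## 4 Phase Transitions over Convex Classes

### 4.1 Least Squares and General Losses

The upper bound covers losses of the kind considered in [DLX25, Section 5.2]. Write $\ell_f=\ell(f(X);X,Y)$.

**Assumption 4.1 (Loss).** The target satisfies $\|f_0\|_\infty\le A$, and there is $\Lambda\ge1$ for which the following hold.

1. For $u,v\in[-A,A]$, $|\ell(u;x,y)-\ell(v;x,y)|\le U(x,y)|u-v|$, where $\mathbb EU^m\le\Lambda^m$.
2. For every candidate $f$, $\Lambda^{-1}\|f-f_0\|_2^2\le\mathbb E(\ell_f-\ell_{f_0})\le\Lambda\|f-f_0\|_2^2$.

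If $\|f_0\|_\infty\le A$ and (1) holds, squared loss qualifies with $U=2|\xi|+4A$.

**Theorem 4.2 (Upper bound).** Let $\mathcal F$ be convex and satisfy Assumption 2.1. Let $\hat f_n$ minimize the empirical loss over any subset $\mathcal F_n\subseteq\mathcal F$. Under Assumption 4.1,
$$\mathbb E\|\hat f_n-f_0\|_2\lesssim r_n+\inf_{f\in\mathcal F_n}\|f-f_0\|_2 .$$

For example, convexity, $(\mathrm I_s)$ with $s>1/2$, and $\mathbb E\xi^2\le1$ already give least squares the statistical error $n^{-s/2}$.

### 4.2 Matching Lower Bounds

In the existence statements below, $n$ is large and $A$ depends only on $(m,\gamma,s)$. The class and the noise law may depend on $n$.

**Theorem 4.3 (All estimators).**

(a) If $q>\beta$, some convex class satisfying Assumption 2.1 has $\mathsf{MM}_n\gtrsim r_n$.

(b) If $q<\beta$, every convex class satisfying Assumption 2.1 has $\mathsf{MM}_n\lesssim n^{-1/(q+\beta)}$, and some such class attains this order.

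The next result uses independent noise, so it also applies under the conditional moment assumption of [DLX25].

**Theorem 4.4 (Least squares with independent noise).** Suppose that $\gamma\ge1\wedge\gamma_s$, as is always the case in Regime III. There are a convex class satisfying Assumption 2.1 and containing $f_0=0$, and symmetric noise independent of $X$ satisfying (1), for which every LSE has
$$\mathbb E\|\hat f_n-f_0\|_2\gtrsim\begin{cases}r_n/\sqrt{\log n},&\text{in Regime II with }\gamma<\gamma_s,\\ r_n,&\text{otherwise.}\end{cases}$$

So least squares attains the worst-case minimax rate when $q>\beta$, and misses it polynomially when $q<\beta$.

### 4.3 Hölder Regression

Let $P$ be uniform on $[0,1]^d$, and let $\mathcal H^\alpha$ be the unit Hölder ball of order $\alpha>0$. It satisfies $(\mathrm I_s)$ with $s=2\alpha/(2\alpha+d)$; see [CS98, Lemma 2] and [KP22, Table 1]. Hence $\gamma_s=d/\alpha$.

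**Corollary 4.5.** If $d/\alpha<q$, then
$$\mathsf{LS}_n(\mathcal H^\alpha)\asymp\mathsf{MM}_n(\mathcal H^\alpha)\asymp n^{-\frac{\alpha}{q\alpha+d}}\vee n^{-\frac{2\alpha+d}{2q(\alpha+d)}} .$$
The order of $\mathsf{LS}_n(\mathcal H^\alpha)$ is unchanged if the noise must be symmetric and independent of $X$.

The LSE achieves this without truncating the responses or knowing $m$. The first rate also arises under conditional moment bounds; see, for example, [Zha26]. The second takes over when $m<(2\alpha+d)/(\alpha+d)$.

## 5 Sharpness for General Classes

A nonconvex class can contain functions made of many narrow spikes while containing no two functions that differ in only one spike. Error-correcting codes give such classes, and they attain (2).

**Theorem 5.1.** Let $\gamma<q$.

(a) Every class satisfying Assumption 2.1 has $\mathsf{LS}_n\lesssim\rho_n$.

(b) Some such class has $\mathsf{MM}_n\gtrsim\rho_n$.

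(c) For some such class containing $f_0=0$, and some noise independent of $X$ satisfying (1), every LSE has
$$\mathbb E\|\hat f_n-f_0\|_2\gtrsim(n\log n)^{-1/((2-s)q+s\gamma)}.$$

Part (a) is essentially the bound of [DLX25]. We reprove it to confirm that it needs neither logarithms nor conditional moments. Parts (b) and (c) answer (Q1) and show that Theorem 4.2 fails without convexity.

## 6 Conclusion

For $1<m\le2$ and $0<s<1$, the heavy-tailed rate of Ding, Li and Xue is optimal over general classes and polynomially loose over convex ones. For a convex class, interpolation controls both the entropy and the effect of outliers. The resulting worst-case risk of least squares under (1) is of order $r_n$.

Our minimax lower bounds allow the conditional noise moment to be large on small sets, so they do not rule out gains from robust methods when that moment is uniformly bounded. Under that stronger assumption, Theorem 4.4 settles the least squares exponent over convex classes for $\gamma\ge1\wedge\gamma_s$. We do not settle it for smaller $\gamma$.

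---

# Supplementary Material

## S1 Auxiliary Results

### S1.1 Chaining and Localization

**Lemma S1.** Suppose that $\|g\|_\infty\le b$ on $S$, and that $\sup_Q\log\mathcal M(u,S,L^2(Q))\le H(u)$ with $H$ nonincreasing. For every $m\in(1,2]$ and $0<\epsilon_0\le b$,
$$\mathfrak R(S;a)\le C|a|_m\Big(\epsilon_0n^{1/q}+\int_{\epsilon_0}^b(1+H(u))^{1/q}\,du\Big).$$

*Proof.* Discard zero coefficients, normalize $|a|_m=1$, and set $Q=\sum_i|a_i|^m\delta_{x_i}$. If $\|\Delta\|_{L^2(Q)}\le u$ and $\tau>0$, then
$$\sum_{|a_i|>\tau}|a_i\Delta(x_i)|\le u\Big(\sum_{|a_i|>\tau}|a_i|^{2-m}\Big)^{1/2}\le u\tau^{1-m},\qquad \sum_{|a_i|\le\tau}a_i^2\Delta(x_i)^2\le u^2\tau^{2-m}.$$
Consider a family of at most $e^{2H}$ such functions. Apply the sub-Gaussian maximal inequality to the small coefficients, and take $\tau=(1+H)^{-1/m}$. The family then has
$$\mathfrak R\lesssim u\tau^{1-m}+u\tau^{1-m/2}\sqrt{1+H}=2u(1+H)^{1/q}.$$

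Let $u_j=b2^{-j}$, and let $j_0\ge0$ be the first index with $u_{j_0}\le4\epsilon_0$. Put $\pi_0g=0$. For $j\ge1$, let $\pi_jg$ be a nearest point in a maximal $u_j$-packing of $S$ in $L^2(Q)$.

The increments $\pi_jg-\pi_{j-1}g$ have norm at most $3u_j$, and there are at most $e^{2H(u_j)}$ of them. For $1\le j\le j_0$, their contribution is therefore at most $C\int_{u_j/2}^{u_j}(1+H(u))^{1/q}du$, and $u_j/2>\epsilon_0$. By the Cauchy–Schwarz and Hölder inequalities, the remainder $g-\pi_{j_0}g$ contributes at most
$$4\epsilon_0\Big(\sum_i|a_i|^{2-m}\Big)^{1/2}\le4\epsilon_0n^{1/q}.\qquad\square$$

**Lemma S2.** Let $\mathcal F_n$ be bounded by $A$, let $f^*\in\mathcal F_n$, and let Assumption 4.1 hold. Suppose that for some $r>0$ and $\kappa\in[0,1)$,
$$\mathfrak R((\mathcal F_n-f^*)_\sigma;a)\lesssim|a|_mn^{1/q}r^{2-\kappa}\sigma^\kappa$$
for all points, $a$ and $\sigma$. Then $\mathbb E\|\hat f_n-f_0\|_2\lesssim r+\|f^*-f_0\|_2$.

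*Proof.* Let $Z(\sigma)$ be the supremum, over $f\in\mathcal F_n$ with $\|f-f^*\|_2\le\sigma$, of the absolute difference between the empirical and population means of $\ell_f-\ell_{f^*}$. Symmetrize and condition on the data. The contraction inequality [LT91, Theorem 4.12] replaces the $i$-th loss difference by $U_i(f-f^*)(X_i)$, at the cost of a factor $2$. Since $\mathbb E|(U_i)_{i\le n}|_m\le\Lambda n^{1/m}$, we get $\mathbb EZ(\sigma)\lesssim r^{2-\kappa}\sigma^\kappa$.

Put $D=\|\hat f_n-f^*\|_2$ and $\Delta=\|f^*-f_0\|_2$. Empirical minimality gives
$$\Lambda^{-1}(D^2/2-\Delta^2)\le Z(D)+\Lambda\Delta^2.$$
Set $\sigma_0=r+2\sqrt{1+\Lambda^2}\,\Delta$. If $D\ge\sigma_0$, then $Z(D)\ge D^2/(4\Lambda)$. By Markov's inequality, $\mathbb P(\sigma<D\le2\sigma)\lesssim(r/\sigma)^{2-\kappa}$ for $\sigma\ge\sigma_0$. Hence
$$\mathbb ED\lesssim\sigma_0+\sigma_0\sum_{j\ge0}2^{-j(1-\kappa)}\lesssim\sigma_0.\qquad\square$$

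### S1.2 Codes and Haar Classes

Let $\Theta_k\subseteq\{-1,1\}^k$ be a maximal set with mutual Hamming distances at least $k/4$. Maximality and Hoeffding's inequality give the Gilbert–Varshamov bound $|\Theta_k|\ge e^{k/8}$. In particular, $|\Theta_k|\ge2$.

Let $\mathcal D_j$ be the set of $2^j$ dyadic intervals of generation $j$ in $[0,1)$. Let $\psi_J$ be the Haar function with values $\pm1$ on $J$ and $0$ elsewhere. Define
$$\mathcal G_\beta=\Big\{\sum_{j\ge0}2^{-j/\beta}\sum_{J\in\mathcal D_j}\theta_J\psi_J:\ |\theta_J|\le1\Big\}.$$

**Lemma S3.** If $0<\beta\le\gamma_s$, then $\mathcal G_\beta$ satisfies $(\mathrm I_s)$ and $(\mathrm E_\beta)$ under Lebesgue measure.

*Proof.* The class is bounded. Let $g$ be a difference of two members. Its partial sum over $j<l$ is its orthogonal projection onto functions constant on the intervals of $\mathcal D_l$. Therefore
$$\|g\|_\infty\le2^{l/2}\|g\|_2+C2^{-l/\gamma_s}.$$
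For $0<\|g\|_2\le1$, choose $2^l\asymp\|g\|_2^{-s\gamma_s}$ to get $(\mathrm I_s)$. The other cases follow from boundedness or by letting $l\to\infty$.

For the entropy, choose $2^{-l/\beta}\asymp\epsilon$ and discard generations above $l$. Round $2^{-j/\beta}\theta_J$ to precision $\epsilon2^{j-l}$. The total error is $O(\epsilon)$. The logarithm of the number of outcomes is $O(\sum_{j\le l}2^j(1+l-j))=O(\epsilon^{-\beta})$. $\square$

## S2 Proof of Results in Section 3

### S2.1 Proof of Theorem 3.1

Put $\lambda=\eta/\delta$. If $g\in K$ and $\|g\|_2>\delta$, then $\delta g/\|g\|_2\in K_\delta$. Hence
$$\|g\|_\infty\le\eta+\lambda\|g\|_2\qquad(g\in K).$$

Let $g_1,\dots,g_M\in K_\sigma$ have mutual $L^2(Q)$ distances greater than $4\eta$. By the strong law, we may replace $Q$ by the empirical measure of some points $x_1,\dots,x_l$. Let $K'$ be the convex hull of the $\pm g_j$, and let $V$ be the ball of radius $\lambda$ in their span in $L^2(P)$. For each $x$, the finite-dimensional minimax theorem gives
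$$\min_{v\in V}\max_{g\in K'}\{g(x)-\langle v,g\rangle\}=\max_{g\in K'}\{g(x)-\lambda\|g\|_2\}\le\eta .$$
By symmetry of $K'$, there are $v_i\in V$ with $|g_j(x_i)-\langle v_i,g_j\rangle|\le\eta$ for all $i,j$.

Let $z_i$ be independent standard normal variables, and put $G=l^{-1/2}\sum_iz_iv_i$. The Gaussian variables $\langle G,g_j\rangle$ have mutual $L^2$ distances greater than $2\eta$. Sudakov's inequality [LT91, Theorem 3.18] yields
$$c\eta\sqrt{\log M}\le\mathbb E\max_j\langle G,g_j\rangle\le\sigma(\mathbb E\|G\|_2^2)^{1/2}\le\sigma\eta/\delta.\qquad\square$$

### S2.2 Proof of Theorem 3.2

**Upper bounds.** Write $H_Q(\epsilon)=\log\mathcal M(\epsilon,\mathcal F,L^2(Q))$. Cover $\mathcal F$ by $L^2(P)$ balls of radius $\sigma$ centered in $\mathcal F$, and apply (3) in each ball. This gives
$$H_Q(\epsilon)\le H_P(\sigma)+C\sigma^2\epsilon^{-2/s}.$$
Take $Q=P$ and $\sigma=2\epsilon$, and iterate until the radius exceeds $2A$. The geometric series gives $H_P(\epsilon)\lesssim\epsilon^{-\gamma_s}$. Taking $\sigma=\epsilon$ then gives the bound for every $Q$.

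By $(\mathrm I_s)$, an $\epsilon$-packing in sup norm is an $(\epsilon/A)^{1/s}$-packing in $L^2(P)$. This proves the second bound.

If $s>1/2$, then $\gamma_s<2$. The class is bounded and pointwise measurable, and its uniform entropy integral is finite. It is therefore Donsker under every law [VW96, Theorem 2.5.2].

**The example.** Enlarge $[0,1)$ by the countably many points $(j,u)$, where $j\ge0$ and $u\in\{-1,1\}^{\mathcal D_j}$. Let $P$ be half Lebesgue measure plus half of any law on the new points. Put $h_j=2^{-j/\gamma_s}$. Extend the member of $\mathcal G_{\gamma_s}$ with coefficients $\theta$ by
$$f_\theta(j,u)=h_j^s\,2^{-j}\sum_{J\in\mathcal D_j}u_J\theta_J.$$
The resulting class is bounded and convex. For $g=f_\theta-f_{\theta'}$, let $d_j^2=2^{-j}\sum_{J\in\mathcal D_j}(\theta_J-\theta'_J)^2\le4$. Then $\|g\|_2\ge h_jd_j/\sqrt2$, and
$$|g(j,u)|\le h_j^sd_j\le2(h_jd_j)^s\lesssim\|g\|_2^s.$$
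Together with Lemma S3, this proves $(\mathrm I_s)$.

Now use only generation $j$, with coefficients in $\Theta_{2^j}$. These functions are at least $h_j/\sqrt2$ apart in $L^2(P)$. Evaluation at $(j,\theta)$ shows that they are at least $h_j^s/2$ apart in sup norm. There are at least $\exp(h_j^{-\gamma_s}/8)$ of them, so both orders are attained.

Under Lebesgue measure on $[0,1)$, the limiting Gaussian process takes independent $N(0,2^{-j})$ values at the $\psi_J$. Its expected supremum over generations $j\le l$ is $\sqrt{2/\pi}\sum_{j\le l}2^{j(1/2-1/\gamma_s)}$. This diverges when $s\le1/2$, so the class is then not Donsker for that law. $\square$

### S2.3 Proof of Theorem 3.3

**Inequality (4) and Regime I.** For each sign vector $\varepsilon$, choose any $g_\varepsilon\in K_\sigma$. Set $g_i=\mathbb E[\varepsilon_ig_\varepsilon]$. Convexity and symmetry give $g_i\in K$. Bessel's inequality gives $\sum_i\|g_i\|_2^2\le\mathbb E\|g_\varepsilon\|_2^2\le\sigma^2$. Therefore
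$$\mathbb E\sum_i\varepsilon_ia_ig_\varepsilon(x_i)=\sum_ia_ig_i(x_i)\le A\sum_i|a_i|\,\|g_i\|_2^s\le A|a|_{2/(2-s)}\sigma^s.$$
Taking near-maximizers proves (4). In Regime I we have $m\le2/(2-s)$, so (5) follows.

**Regime II.** We may assume $\sigma\le2A$. By (3), Theorem 3.2 and $(\mathrm E_\gamma)$, Lemma S1 applies to $K_\sigma$ with $b=A\sigma^s$ and
$$H(u)=C\min\{u^{-\beta},\sigma^2u^{-2/s}\}.$$
The two expressions agree at $u=\sigma^t$. Let $\epsilon_0\to0$. Since $\beta/q<1<2/(sq)$, the entropy integral is at most a constant times
$$\sigma^s+\int_0^{\sigma^t}u^{-\beta/q}\,du+\int_{\sigma^t}^\infty\sigma^{2/q}u^{-2/(sq)}\,du\lesssim\sigma^{t(1-\beta/q)}.$$

**Regime III.** Apply Lemma S1 to $K$ with $b=2A$, $H(u)=Cu^{-\beta}$ and $\epsilon_0=n^{-1/\beta}$. The result is $C|a|_mn^{1/q-1/\beta}$ if $q<\beta$, and $C|a|_m\log en$ if $q=\beta$.

It remains to improve the logarithm when $q=\beta>2$. Arrange the $|a_i|$ in decreasing order, and split the indices into blocks $2^j\le i<2^{j+1}$. On each block use the bound just proved with both exponents $m$ and $q$ replaced by $2$. Block $j$ contributes at most $C|a_{2^j}|2^{j(1-1/\beta)}=C|a_{2^j}|2^{j/m}$. Since $\sum_j2^j|a_{2^j}|^m\le2|a|_m^m$, Hölder's inequality bounds the total by $C|a|_m(\log en)^{1/q}$. $\square$

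## S3 Proof of Results in Section 4

### S3.1 Proof of Theorem 4.2

For every $f^*\in\mathcal F_n$, we have $\mathcal F_n-f^*\subseteq\mathcal F-\mathcal F$. Combine (5) with Lemma S2, and take the infimum over $f^*$. $\square$

### S3.2 Two Lower-Bound Lemmas

A *bump system* consists of disjoint cells $B_1,\dots,B_N$ of probability $p$ and functions $\phi_j$ satisfying
$$0\le\phi_j\le h\mathbb I_{B_j},\qquad P(\phi_j=h)\ge c_0p,\qquad 0<h\le1/2,$$
where $c_0>0$ is fixed. Both lemmas use an integer $1\le k\le N$ with
$$k(nph)^m\le n/128,\qquad\text{equivalently}\qquad kph^2\le128^{-1/m}h(k/n)^{1/q}. \tag{S1}$$

The first lemma uses rare responses, a standard device for weak-moment lower bounds [DLLO16, TLSJ26]. The second develops the outlier-fitting mechanism of [HW19].

**Lemma S4.** Assume (S1). If $\mathcal F$ contains $f_\theta=\sum_{j\le k}\theta_j\phi_j$ for every $\theta\in\Theta_k$, then $\mathsf{MM}_n(\mathcal F)\ge h\sqrt{c_0kp}/8$.

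*Proof.* Let $T=h\vee32nph$, and let $V$ be uniform on $[0,1]$ and independent of $X$. For $X\in B_j$ with $j\le k$, put
$$Y=T\theta_j\,\mathbb I\{V<\phi_j(X)/T\}.$$
Put $Y=0$ elsewhere. Then $\mathbb E[Y\mid X]=f_\theta(X)$ and
$$\mathbb E|\xi|^m\le2^m\mathbb E|Y|^m\le2^mT^{m-1}kph\le1.$$
The last step uses $h\le1/2$ if $T=h$, and (S1) otherwise.

Let $R$ be the number of cells containing a nonzero response. This set of cells depends only on the $(X_i,V_i)$. We have $\mathbb ER\le nkph/T\le k/32$, so $R\le k/16$ with probability at least $1/2$. On that event $2^R\le|\Theta_k|/2$: use $|\Theta_k|\ge2$ if $R=0$, and $|\Theta_k|\ge e^{2R}$ otherwise.

Condition on the $(X_i,V_i)$ and on any randomization of the estimator. As $\theta$ varies, the estimator takes at most $2^R$ values. The $f_\theta$ have mutual distances at least $D=h\sqrt{c_0kp}$. So on the event above, the error is at least $D/2$ for at least half of the $\theta$. The average risk is thus at least $D/8$. $\square$

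When $f_0=0$, the LSE maximizes
$$\Gamma(f)=\sum_{i=1}^n\{2\xi_if(X_i)-f(X_i)^2\}.$$

**Lemma S5.** Assume (S1), $Np=1$, $kp\le1/4$ and $k\le n$. Let $\mathcal F$ be convex and satisfy $(\mathrm I_s)$. Suppose it contains $\sum_{j\le N}\theta_j\phi_j$ whenever $\theta\in\{-1,0,1\}^N$ has at most $k$ nonzero entries. Then, for $f_0=0$ and some symmetric independent noise satisfying (1), every LSE has $\mathbb E\|\hat f_n\|_2\gtrsim\sqrt k\,h^{1/s}$.

*Proof.* Put $T=(n/k)^{1/m}$. Let $\xi$ take each value $\pm T$ with probability $k/(2n)$, and be zero otherwise. Since $T\ge2h$, and $T\ge8nph$ by (S1), we have $T/h\ge1+4np$.

Call observation $i$ *good* if the following hold:

- $\xi_i\ne0$, and $\phi_j(X_i)=h$ for some $j$;
- no other observation in that cell has nonzero noise;
- the cell contains at most $T/h$ observations.

Given the first condition, each of the other two fails with probability at most $1/4$. Let $Z$ count the good observations and $Z'$ the nonzero noises. Then $\mathbb EZ\ge c_0k/2$ and $\mathbb EZ^2\le\mathbb EZ'^2\le2k^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge c_0k/4)\ge c_0^2/32$.

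On this event, place correctly signed bumps at $Z\wedge k$ good observations. Each adds at least $2Th-h^2(T/h)=Th$ to $\Gamma$. Hence
$$\sum_i\xi_i\hat f_n(X_i)\ge\Gamma(\hat f_n)/2\ge c_0kTh/8.$$
On the other hand, symmetry, (4) and Jensen's inequality give
$$\mathbb E\sup_{f\in\mathcal F_\sigma}\Big|\sum_i\xi_if(X_i)\Big|\le AT\,\mathbb E[Z'^{\,1-s/2}]\,\sigma^s\le ATk^{1-s/2}\sigma^s.$$
For $\sigma=c\sqrt k\,h^{1/s}$, the right side is $Ac^skTh$. If $c$ is small, the supremum reaches $c_0kTh/8$ with probability at most $c_0^2/64$. Thus $\|\hat f_n\|_2>\sigma$ with probability at least $c_0^2/64$. $\square$

### S3.3 Proof of Theorem 4.3

**Choice of parameters.** For a small constant $c$, put $h=(cr_n)^s$ in Regime I and $h=(cr_n)^t$ in Regime II. Take any bump system with $N=1/p\asymp h^{-\gamma_s}$. Put
$$k=1\ \text{ in Regime I},\qquad k=\lfloor(h^{-\beta}\wedge N)/4\rfloor\ \text{ in Regime II}.$$
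For large $n$, with constants independent of $c$,
$$kph^2\asymp kh^{2/s}\asymp c^2r_n^2,\qquad h(k/n)^{1/q}\asymp c^\kappa r_n^2. \tag{S2}$$
So (S1) holds when $c$ is small. Also $kp\le1/4$, and $k=o(n)$ because $t\beta<(2-t)q+t\beta$.

**Step-function classes.** Take equal cells in $[0,1)$ and $\phi_j=h\mathbb I_{B_j}$. Whenever $p\gtrsim h^{\gamma_s}$, every class of cellwise constant functions bounded by $h$ satisfies $(\mathrm I_s)$. Indeed, a difference $g$ obeys
$$\|g\|_2^2\ge p\|g\|_\infty^2\gtrsim\|g\|_\infty^{2+\gamma_s}=\|g\|_\infty^{2/s}.$$
If the class uses only $l$ cells, its sup-norm entropy is at most $l\log(Ch/\epsilon)$ for $\epsilon<2h$, and is zero otherwise. So it satisfies $(\mathrm E_\gamma)$ whenever $l\lesssim h^{-\gamma}$.

**Part (a).** The cube $\{\sum_{j\le k}\theta_j\phi_j:|\theta_j|\le1\}$ is convex, and it satisfies Assumption 2.1 by the preceding paragraph. Lemma S4 and (S2) give $\mathsf{MM}_n\gtrsim r_n$.

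**Part (b).** Put $\epsilon=n^{-1/(q+\beta)}$. For the lower bound, use the cube with $h=c\epsilon$ and $k=N=1/p=\lfloor h^{-\beta}\rfloor$. Then $p\ge h^{\gamma_s}$, and (S1) holds for small $c$. Lemma S4 gives $\mathsf{MM}_n\gtrsim h$.

For the upper bound, use least squares over a maximal $\epsilon$-packing of $\mathcal F$ in $L^2(P)$. Let $f^*$ be a point of the packing within $\epsilon$ of $f_0$. By Theorem 3.2 and $(\mathrm E_\gamma)$, the packing has uniform entropy at most $C(u\vee\epsilon)^{-\beta}$ at scale $u$. Since $q<\beta$, Lemma S1 bounds its Rademacher average, after centering at $f^*$, by
$$C|a|_m\epsilon^{1-\beta/q}=C|a|_mn^{1/q}\epsilon^2.$$
Apply Lemma S2 with $r=\epsilon$ and $\kappa=0$. $\square$

### S3.4 Proof of Theorem 4.4

**Regimes I and II.** Keep the step functions and parameters of (S2), and consider
$$\mathcal P_k=\Big\{\sum_{j\le N}\theta_j\phi_j:\ |\theta|_\infty\le1,\ |\theta|_1\le k\Big\}.$$
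This class is convex and satisfies $(\mathrm I_s)$. If $\gamma\ge\gamma_s$, it also satisfies $(\mathrm E_\gamma)$, since $N\asymp h^{-\gamma_s}$. Lemma S5 and (S2) give the lower bound $r_n$.

If $1\le\gamma<\gamma_s$, use $\mathcal P_{k'}$ with $k'=\lceil k/\log n\rceil$. For $\epsilon<h$, round each $h\theta_j$ toward zero to a multiple of $\epsilon$. The resulting integer vector has $\ell_1$ norm at most $k'h/\epsilon$. Hence
$$\log\mathcal N(\epsilon,\mathcal P_{k'},L^\infty)\le\frac{k'h}\epsilon\log(2N+1)\lesssim\frac{h^{1-\gamma}}\epsilon\le\epsilon^{-\gamma}.$$
For $\epsilon\ge h$ the entropy is zero. Lemma S5 applies with $k'$. It gives $r_n$ in Regime I, where $k'=1$, and $r_n/\sqrt{\log n}$ in Regime II.

**Regime III.** We build a class in which fitting the noise requires a bias. This is the mechanism behind the non-Donsker example of [BM93].

*Step 1. The noise.* Let $X$ be uniform on $[0,2)$. Let $\mathcal G\subseteq\mathcal G_\beta$ use only the generations with $n^{3/4}\le2^j\le n$, extended by zero to $[1,2)$. All sums over $j$ below have this range. For $J\in\mathcal D_j$, put $S_J=\sum_i\xi_i\psi_J(X_i)$, and let $\nu_j=n2^{-j-1}\ge1/2$. We choose the noise and thresholds $u_j$ so that
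$$\mathbb P(|S_J|\ge u_j)\ge\frac1{20},\qquad w:=\frac1n\sum_j2^{j(1-1/\beta)}u_j\asymp r_n^2. \tag{S3}$$

If $q<\beta$ or $q=\beta=2$, take Rademacher noise and $u_j=\sqrt{\nu_j/2}$. We have $\mathbb ES_J^2=\nu_j$ and $\mathbb ES_J^4\le\nu_j+3\nu_j^2\le5\nu_j^2$. The Paley–Zygmund inequality gives the probability bound. Moreover,
$$w\asymp n^{-1/2}\sum_j2^{j(1/2-1/\beta)}\asymp r_n^2.$$

If $q=\beta>2$, let $\mathbb P(\zeta>u)=u^{-m}$ for $u\ge1$, and put $v=\mathbb E(\zeta\wedge n)^m=1+m\log n$. Take
$$\xi=\varepsilon(\zeta\wedge n)v^{-1/m},\qquad u_j=(2\nu_j/v)^{1/m}.$$
Each observation lies in $J$ and has $|\xi_i|\ge u_j$ with probability $1/(2n)$. Given such an observation, at least one of its two possible signs makes $|S_J|\ge u_j$. The probability in (S3) is therefore at least $(1-e^{-1/2})/2$. Each generation contributes $n^{-1/q}v^{-1/m}$ to $w$, so $w\asymp n^{-1/q}(\log n)^{1/q}\asymp r_n^2$.

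*Step 2. The gain from fitting noise.* Put $\delta^2=w/40$. Then
$$W:=\sup_{g\in\mathcal G}\frac1n\sum_i\xi_ig(X_i)\ge\frac1n\sum_j2^{-j/\beta}u_j\,\#\{J\in\mathcal D_j:|S_J|\ge u_j\}.$$
The right side is at most $w$ and has mean at least $w/20$. Thus $\mathbb P(W\ge\delta^2)\ge1/40$. Set
$$W'=W+\frac\delta n\sum_i\xi_i\mathbb I_{[1,2)}(X_i).$$
Reversing the noise signs on $[1,2)$ preserves the law of the sample and the value of $W$. Hence $\mathbb P(W'\ge\delta^2)\ge1/80$.

*Step 3. The class.* Define
$$\mathcal F=\{\lambda(g+\delta\mathbb I_{[1,2)}):\ 0\le\lambda\le1,\ g\in\mathcal G\}.$$
This class is convex. Its members lie in $\mathcal G_\beta$ on $[0,1)$ and are bounded constants on $[1,2)$. By Lemma S3 and $\beta\le\gamma$, it satisfies Assumption 2.1.

For large $n$, every $g\in\mathcal G$ has $\|g\|_\infty\le Cn^{-3/(4\beta)}\le\delta$. On the event $W'\ge\delta^2$, taking $\lambda=1$ gives
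$$\max_{\mathcal F}\Gamma/n\ge2W'-\delta^2\ge W'.$$
A function with parameter $\lambda$ has $\Gamma/n\le2\lambda W'$. So every LSE has $\lambda\ge1/2$ on this event, and $\|\hat f_n\|_2\ge\delta/\sqrt8\gtrsim r_n$. $\square$

### S3.5 Proof of Corollary 4.5

Apply Theorem 4.2 with $\gamma=\infty$. Here $\beta=d/\alpha$ and $t=1$, so $r_n$ is the stated rate.

For the lower bounds, fix a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Given $h$, divide $[0,1]^d$ into $l^d$ equal cubes with lower corners $x_j$, where $l=\lfloor c_1h^{-1/\alpha}\rfloor$. Put $\phi_j(x)=h\varphi(l(x-x_j))$.

For small $c_1$, every sum $\sum_j\theta_j\phi_j$ with $|\theta_j|\le1$ lies in $\mathcal H^\alpha$. This is a bump system with $c_0=2^{-d}$ and $N=1/p\asymp h^{-\gamma_s}$. Lemmas S4 and S5 with the parameters of (S2) give both lower bounds. $\square$

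## S4 Proof of Results in Section 5

Put $\kappa'=s(1-\gamma/q)$, so that $\rho_n^{2-\kappa'}=n^{-1/q}$.

**Theorem 5.1(a).** For $\sigma\le2A$, apply Lemma S1 to $(\mathcal F-f_0)_\sigma$ with $b=A\sigma^s$, $H(u)=Cu^{-\gamma}$ and $\epsilon_0\to0$. This gives $\mathfrak R\lesssim|a|_m\sigma^{\kappa'}$, and the set does not change for larger $\sigma$. Lemma S2 with $r=\rho_n$ proves the claim.

**Theorem 5.1(b).** Set
$$\sigma=c\rho_n,\qquad h=\sigma^s,\qquad k=N=\lceil h^{-\gamma}\rceil,\qquad p=\frac{\sigma^2}{kh^2}.$$
Since $kp=\sigma^{2-2s}\le1$, there are $k$ disjoint intervals $B_j$ of length $p$ in $[0,1)$. Take $\mathcal F=\{h\sum_j\theta_j\mathbb I_{B_j}:\theta\in\Theta_k\}$.

Distinct members are $2\sigma^s$ apart in sup norm and at least $\sigma$ apart in $L^2(P)$. Also $\log|\mathcal F|\lesssim h^{-\gamma}$. So Assumption 2.1 holds. We have $kph^2=c^2\rho_n^2$ and $h(k/n)^{1/q}\ge c^{\kappa'}\rho_n^2$, so (S1) holds for small $c$. Lemma S4 gives $\mathsf{MM}_n\ge\sigma/8$.

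**Theorem 5.1(c).** Set
$$\sigma=c(n\log n)^{-1/((2-s)q+s\gamma)},\qquad h=\sigma^s,\qquad k=\Big\lfloor\frac{h^{-\gamma}}{\log n}\Big\rfloor,\qquad N=\frac1p=\Big\lfloor\frac{kh^2}{\sigma^2}\Big\rfloor.$$
Then $k\to\infty$, $k=o(n)$, $kp\to0$, and $\sigma^2\le kph^2\le2\sigma^2$.

Divide $[0,1)$ into $N$ equal cells. Choose a maximal family $\mathcal J$ of $k$-element subsets of $\{1,\dots,N\}$ whose pairwise intersections have size at most $k/2$. Put
$$\mathcal F=\{0\}\cup\Big\{h\sum_{j\in J}\mathbb I_{B_j}:J\in\mathcal J\Big\}.$$
Distinct members are $\sigma^s$ apart in sup norm and at least $\sigma$ apart in $L^2(P)$. Also $\log|\mathcal F|\le1+k\log N\lesssim h^{-\gamma}$. So Assumption 2.1 holds.

Let $T=(n/(4k))^{1/m}$ and $\xi=T(\zeta-2k/n)$, where $\zeta$ is Bernoulli$(2k/n)$ and independent of $X$. This noise satisfies (1). We have $nph/T\asymp c^{2-\kappa'}$, so we may fix $c$ with $nph\le T/8$ for large $n$. Then $np\asymp T/h$ grows at least like a positive power of $n$.

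With probability tending to one, both of the following hold.

- Every cell contains at most $2np$ observations, by Chernoff's inequality and a union bound.
- Observations with $\zeta_i=1$ occupy at least $k$ cells. Indeed, their number is $(2+o_{\mathbb P}(1))k$, and the expected number of pairs of them sharing a cell is at most $2k^2p=o(k)$.

By maximality, some $J\in\mathcal J$ contains more than $k/2$ of these occupied cells. The corresponding function $f$ has
$$\Gamma(f)\ge Thk-\Big(\frac{4Tkh}n+h^2\Big)2knp=Thk\Big(1-8kp-\frac{2nph}T\Big)>0=\Gamma(0).$$
Every LSE is then nonzero, and so has norm at least $\sigma$. $\square$
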